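# Generalized Linear Bandits on Convex Bodies with a Given Reward Range

Claude

*Autonomous unpublished manuscript*

## 1 Generalized Linear Model

The arms form a known convex body $\mathcal X\subset\mathbb R^d$ (compact, with nonempty interior), where $d\ge2$ is fixed. An unknown parameter satisfies $|x^T\theta_*|\le1$ on $\mathcal X$. Playing $x_t$ returns

$$R_t=\mu(x_t^T\theta_*)+\eta_t ,$$

with independent standard Gaussian noise. $\mathrm{Reg}(T)$ is the expected regret against the best arm. The *range* of a problem is $\max_x\mu(x^T\theta_*)-\min_x\mu(x^T\theta_*)$.

Two indices $s,q\in[1,2]$ describe the link and the arms.

- $\mathcal M_1$ is the set of nondecreasing 1-Lipschitz links $\mu:[-1,1]\to[-1,1]$. For $s>1$, $\mathcal M_s$ consists of the differentiable ones with $|\dot\mu(z)-\dot\mu(z')|\le|z-z'|^{s-1}$. No lower bound $c_\mu$ on the slope is assumed.
- $\mathcal C_1$ is the class of all convex bodies. For $q>1$, $\mathcal C_q$ contains only the unit $\ell_p$ ball, where $1/p+1/q=1$.

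Constants $c,C>0$ depend only on $d,q,s$ and may change between lines. We do not optimize their dependence on $d$.

Zimmert [1] proves an $\Omega(T^{3/5})$ lower bound in the plane and aims at an upper bound of $T^{(d+1)/(d+3)}$ on the sphere. In his hard problem the range tends to zero with $T$. His unfinished Proposition 6 suggests that this is the only obstacle: on the circle it would give regret of about $\sqrt T$ whenever $\mu(1)-\mu(-1)$ is a positive constant. We determine how far this principle extends.

Assume $qs\le2$ and $0<\Delta\le1/10$, and put

$$k=\frac{d-1}{2s},\qquad j=\frac{q(d-1)}4,\qquad \alpha=\frac{1+k}{2+k+j},$$

$$B=\Delta^{-(1+k)},\qquad S=T^\alpha\Delta^{-j/(2+k+j)},\qquad \Phi=\min\{T\Delta,\;B+S\}.\tag{1}$$

We prove that for links in $\mathcal M_s$ and range in $[\Delta,2\Delta]$, the minimax regret, in the worst case over $\mathcal C_q$, lies between $c\Phi$ and $C\Phi\log^4T$. The lower bound holds when the link is known (Theorem 1), and the upper bound when it is unknown (Theorem 5). For fixed $\Delta$, the exponent of $T$ is $\alpha$:

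| Link | Arms | Exponent |
|---|---|---|
| Lipschitz | Euclidean ball | $1/2$ |
| Lipschitz | $\ell_p$ ball, $2<p<\infty$ | $\frac{2d+2}{2d+6+q(d-1)}$, which is $9/17$ for $d=2$, $p=4$ |
| Lipschitz | worst convex body | $\frac{2d+2}{3d+5}$, which is $6/11$ for $d=2$ |
| Lipschitz derivative | worst convex body | $1/2$ |

A constant range therefore restores $\tilde{\mathcal O}(\sqrt T)$ regret over these classes exactly when $qs\ge2$ (Corollaries 1.1 and 5.1). The larger exponents are not a burn-in effect. For $q=1$ they occur at infinitely many horizons with the body, the link and the parameter all fixed (Theorem 4).

**Earlier work.** The bound of Filippi et al. [2] is proportional to $\sqrt T/c_\mu$. Later work removes $c_\mu$ from the leading term for the logistic link [3], and on the Euclidean ball when the slope is bounded below near the optimum [4]. Regret $\tilde{\mathcal O}(\sqrt T)$ is also known for concave links [5], and for unknown monotone links when fresh arms are drawn from a known density [6]. Zheng et al. [7] give slower upper bounds under a polynomial lower bound on the increments of $\mu$.

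The term $\min\{T\Delta,B\}$ in (1) comes from the construction in [1]. To our knowledge the term $S$ and the threshold $qs=2$ are new. Their closest relatives concern linear rewards with restricted feedback, where curvature of the arm set decides whether $\sqrt T$ is possible [8, 9]. In particular, Bubeck, Cohen and Li [8] prove an $\Omega(T^{2/(2+q)})$ bound on $\ell_p$ balls when only designated exploration rounds give feedback. For $s=1$ this exponent is the limit of $\alpha$ as $d\to\infty$, although our agent observes every reward. Borrowed techniques are credited where they are used.

## 2 Range dependent lower bound

We add a parabola to a smoothed version of the link in [1]. The parabola creates range $\Delta$ and reveals $\theta_*$ to accuracy $\delta$, but only at a regret of order $1/(\Delta\delta^2)$. On a flat part of the boundary, many disjoint caps remain plausible at this accuracy, and the agent has to search among them.

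The two costs balance at

$$\delta_*=(\Delta S)^{-1/2},\qquad w_*=(S/T)^{1/s}.$$

The definition of $S$, together with $j\le k$, gives

$$(\delta_*^q/w_*)^{(d-1)/2}=(\Delta S)^{-j}(T/S)^k=S^2/T\ge1.\tag{2}$$

**Theorem 1.** *Let $qs\le2$, $0<\Delta\le1/10$ and $T\ge1$. There are a body in $\mathcal C_q$, a link in $\mathcal M_s$ and a finite set of parameters, each with range in $[\Delta,2\Delta]$, such that every algorithm has $\mathrm{Reg}(T)\ge c\Phi$ for one of these parameters. The algorithm may know the body, the link and the parameter set.*

**Corollary 1.1.** *If $qs<2$ and $\Delta$ is fixed, the minimax regret is $\Omega(T^\alpha)$ with $\alpha>1/2$.*

The proof uses one statistical and one geometric lemma. The first adds a stopping rule to the change of measure of Auer et al. [10].

**Lemma 2.** *Consider $K\ge16$ problems on a common arm set. Problem $i$ has mean reward $-g_i(x)-b_i(x)^2$, with maximum $0$. Suppose that $0\le g_i\le\epsilon$, that the sets $A_i=\{g_i<\epsilon\}$ are disjoint, and that $b_i\ge0$ and $|b_i-b_1|\le\gamma$. If an integer $1\le n\le T$ satisfies*

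$$n\epsilon^2\le K/16,\qquad n\gamma^2(\epsilon+\gamma^2)\le1/72,\tag{3}$$

*then every algorithm has $\mathrm{Reg}(T)\ge n\epsilon/8$ on at least half of the problems.*

*Proof.* Run the algorithm for $n$ rounds. Abort, before observing the reward, if a chosen arm takes $\sum_tb_1(x_t)^2$ above $W=n\epsilon+2n\gamma^2$. Let $P_i$ be the law of this experiment in problem $i$, and $P_0$ its law under the mean reward $-\epsilon-b_1^2$. Let $N_i$ count the completed rounds in $A_i$.

The means under $P_0$ and $P_i$ differ by at most $\epsilon\mathbf 1_{A_i}+2\gamma b_1+\gamma^2$. The chain rule gives

$$\mathrm{KL}(P_0,P_i)\le\epsilon^2\,\mathbb E_0N_i+8\gamma^2W+2n\gamma^4\le\epsilon^2\,\mathbb E_0N_i+\tfrac14 .$$

Let $E_i$ be the event that the run is not aborted and $N_i>n/2$. These events are disjoint, and $\sum_iN_i\le n$. So at least half of the indices satisfy both $P_0(E_i)\le4/K\le1/4$ and $\mathbb E_0N_i\le4n/K$. For these indices the divergence is at most $1/2$, and Pinsker's inequality gives $P_i(E_i)\le3/4$.

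Outside $E_i$, the chosen arms have total gap at least $n\epsilon/2$ in problem $i$. This is clear if the run is not aborted. If it is aborted, then, counting the last chosen arm,

$$\sum_tb_i(x_t)^2\ge\tfrac12\sum_tb_1(x_t)^2-n\gamma^2>n\epsilon/2.\qquad\square$$

Let $\mathcal X=-\mathcal X$. We call parameters $\theta_1,\dots,\theta_K$ a *$(\delta,w)$-family* if their depths $u_i(x)=1-x^T\theta_i$ satisfy, on $\mathcal X$ and for all $i\ne i'$,

$$\min_xu_i(x)=0,\qquad|u_i-u_{i'}|\le\delta,\qquad u_i+u_{i'}\ge2w .$$

Each depth then ranges over $[0,2]$, and the caps $\{u_i<w\}$ are disjoint. We use the grid

$$G_m=\frac1{m\sqrt d}\{0,\dots,m-1\}^{d-1},$$

which lies in the unit ball of $\mathbb R^{d-1}$.

**Lemma 3.** *There is $c_0=c_0(d,q)\in(0,1]$ such that, for every $\delta\in(0,1]$ and integer $m\ge2$, some symmetric body in $\mathcal C_q$ has a $(\delta,c_0\delta^q/m^2)$-family of size $m^{d-1}$.*

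*Proof.* For $q=1$, put $a=\delta/8$ and

$$\mathcal X=\{(y,z):\|y\|\le1,\ |z|\le1-a\|y\|^2\},\qquad\theta_v=\frac{(2av,1)}{1+a\|v\|^2},\quad v\in G_m .$$

Then $u_v(y,z)\ge\frac a2\|y-v\|^2$, and $u_v$ vanishes at $(v,1-a\|v\|^2)$. Hence $u_v+u_{v'}\ge\frac a4\|v-v'\|^2\ge a/(4dm^2)$. Also $|(y,z)^T\theta_v-z|\le3a$, so $|u_v-u_{v'}|\le\delta$.

For $q>1$, put $a=\delta/(4d)$ and

$$\theta_v=\big(v,(1-\|v\|_q^q)^{1/q}\big),\qquad v\in\{a(1+i/m):0\le i<m\}^{d-1}.$$

We have $\|\theta_v\|_q=1$, so $\min u_v=0$. Since $\|v\|_q^q\le\delta/2$, the last coordinate lies in $[1-\delta/2,1]$. Thus $|u_v-u_{v'}|\le\|\theta_v-\theta_{v'}\|_1\le\delta$.

On $[a,2a]$, the second derivative of $t^q$ is at least $q(q-1)a^{q-2}/2$. Use this in one coordinate where $v$ and $v'$ differ, and convexity in the others, to get

$$\Big\|\frac{\theta_v+\theta_{v'}}2\Big\|_q^q\le1-\frac{q(q-1)a^q}{16m^2}.$$

Hölder's inequality and $(1-t)^{1/q}\le1-t/q$ now give $u_v+u_{v'}\ge(q-1)a^q/(8m^2)$. $\square$

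Our links have the form $\mu(z)=-f(1-z)$. For $0<w\le1$, define the step

$$\chi_w(u)=\frac{w^s}{10}\sin^2\Big(\frac\pi2\min\{u/w,1\}\Big).$$

Its derivative lies in $[0,w^{s-1}/5]$ and is $(w^{s-2}/2)$-Lipschitz. Hence $|\dot\chi_w(u)-\dot\chi_w(u')|\le\frac12|u-u'|^{s-1}$. It follows that $\mu\in\mathcal M_s$ whenever $f$ is a finite or countable convex combination of steps, with or without an added term $\Delta u^2/4$.

*Proof of Theorem 1.* **Case $S\le B$.** Here $\Phi\le2\min\{T\Delta,B\}$. Take $w=(10\Delta)^{1/s}$ and $f=\chi_w$, which has range $\Delta$. Let $m=\lfloor\sqrt{c_0/w}\rfloor$.

If $m\ge16$, Lemma 3 gives a $(1,w)$-family of size $K\ge\max\{16,c\Delta^{-k}\}$. Apply Lemma 2 with $g_i=\chi_w(u_i)$, $b_i=\gamma=0$, $\epsilon=\Delta$ and $n=\min\{T,\lfloor K/(16\Delta^2)\rfloor\}$. The regret is at least $c\min\{T\Delta,B\}$.

If $m<16$, then $\Delta\ge c$ and $B\le C$. Take any body and parameter $\theta$ from Lemma 3. Every arm has depth at least $1$ under one of $\pm\theta$. For one of the two signs, the first round already costs $\Delta/2\ge cB$ in expectation.

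**Case $S>B$.** Now $\Delta S\ge1$, so $\delta_*\le1$. By (2),

$$(T/S)^{1+k}=S(\Delta S)^j\ge\Delta^{-(1+k)}.$$

Therefore $S/T\le\Delta$ and $T\ge\Delta^{-2}\ge100$.

Apply Lemma 3 with $\delta=\delta_*$ and $m=\lceil16(S^2/T)^{1/(d-1)}\rceil$. By (2), this gives a $(\delta_*,w)$-family with $cw_*\le w\le w_*$ and $K\ge16S^2/T$. Choose

$$f(u)=\chi_w(u)+\frac\Delta4u^2,\qquad\epsilon=\frac{w^s}{10}\in\Big[\frac{cS}T,\frac ST\Big].$$

The range is $f(2)=\Delta+\epsilon\in[\Delta,2\Delta]$.

In Lemma 2, take $g_i=\chi_w(u_i)$, $b_i=\sqrt\Delta\,u_i/2$ and $\gamma^2=\Delta\delta_*^2/4=1/(4S)$. For $n=\lfloor T/24\rfloor$ we have $n\epsilon^2\le S^2/T\le K/16$ and

$$n\gamma^2(\epsilon+\gamma^2)\le\frac1{24}\Big(\frac14+\frac T{16S^2}\Big)\le\frac5{384}<\frac1{72}.$$

The regret is at least $n\epsilon/8\ge cS$, and $\Phi\le2S$. $\square$

### 2.1 $T$ independent instances

As in [1], the link above depends on the horizon. We remove this dependence by superposing steps on widely separated scales. This is the usual route to individual lower bounds in nonparametric statistics [11, Chapter 3]. Here the scales must also fit on the boundary of one convex body.

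**Theorem 4.** *Let $qs\le2$, and let $\psi(T)>0$ tend to zero. There is a strictly increasing, continuously differentiable $\mu\in\mathcal M_s$ with $\mu(1)-\mu(-1)\in[1/10,1/5]$ for which the following holds. Algorithms may know $\mu$ and $T$.*

*(a) If $q>1$, every algorithm on the $\ell_p$ ball satisfies*

$$\limsup_{T\to\infty}\ \sup_{\|\theta_*\|_q=1}\frac{\mathrm{Reg}(T)}{\psi(T)T^\alpha}=\infty .$$

*(b) If $q=1$, there are a convex body and a distribution of parameters such that, for every algorithm and almost every $\theta_*$,*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\psi(T)T^\alpha}=\infty .$$

*Proof.* We choose $T_1<T_2<\cdots$ inductively. The symbol $c_l$ denotes positive numbers that may depend on $l$ and $T_1,\dots,T_{l-1}$, but not on $T_l$ or later horizons. Put

$$S_l=T_l^\alpha,\qquad\delta_l=S_l^{-1/2},\qquad m_l=\lceil16(S_l^2/T_l)^{1/(d-1)}\rceil .$$

In case (a), let $w_l=c_0\delta_l^q/m_l^2$, and take $T_l$ large enough that these numbers decrease. In case (b), let

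$$a_1=\frac1{100},\qquad w_l=\frac{a_l\delta_l}{16dm_l^2},\qquad a_{l+1}=\frac{w_l}2,$$

and take $T_l$ large enough that $\delta_l\le a_l$. In both cases, the identity (2) with $\Delta$ replaced by $1$ gives $c_lS_l/T_l\le w_l^s\le S_l/T_l$.

**The link.** Let

$$f(u)=\frac{u^2}{40}+\sum_{i\ge1}2^{-i}\chi_{w_i}(u).$$

The differentiated series converges uniformly, so $\mu$ has the stated properties.

For a given $l$, write $f=g+b^2$ with $g=\sum_{i\ge l}2^{-i}\chi_{w_i}$ and $b\ge0$. On $[w_l,2]$, the function $g$ equals its maximum $\epsilon_l\in[c_lS_l/T_l,S_l/T_l]$. The function $b$ is the Euclidean norm of the vector with Lipschitz entries $u/\sqrt{40}$ and $(2^{-i}\chi_{w_i})^{1/2}$, $i<l$. Its Lipschitz constant $\Lambda_l$ depends only on earlier levels.

Consider any $(9\delta_l,w_l)$-family of size $K=m_l^{d-1}$. With $\gamma=9\Lambda_l\delta_l$, we have

$$T_l\epsilon_l^2\le K/16,\qquad T_l\gamma^2(\epsilon_l+\gamma^2)\le(9\Lambda_l)^2+(9\Lambda_l)^4 .$$

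For large $T_l$, Lemma 2 thus applies with $n=\lfloor c_lT_l\rfloor$ and gives regret at least $c_lT_l^\alpha$. Since $\psi\to0$, we can choose $T_l$ so large that every algorithm satisfies

$$\mathrm{Reg}(T_l)\ge l\,\psi(T_l)T_l^\alpha\quad\text{on at least half of every such family.}\tag{4}$$

Lemma 3 now proves (a).

**The body.** For $\omega\in\prod_lG_{m_l}$, define $\vartheta(\omega)=(\sum_i\delta_i\omega_i,\,1)$ and

$$x(\omega)=\Big(\sum_na_n\omega_n,\ \ 1-\sum_na_n\omega_n^T\Big(\sum_{i<n}\delta_i\omega_i+\tfrac12\delta_n\omega_n\Big)\Big).$$

Because $\sum\delta_i\le\sum a_i\le1/50$, we have $\|x(\omega)\|\le2$ and

$$\vartheta(\omega)^Tx(\omega')=1+\sum_na_n\omega_n'^T\Big(\sum_i\delta_i\omega_i-\sum_{i<n}\delta_i\omega'_i-\tfrac12\delta_n\omega'_n\Big)\in[0.99,1.01].$$

Suppose $\omega'$ first differs from $\omega$ at level $l$, and subtract this expression from $\vartheta(\omega)^Tx(\omega)$. The terms $n<l$ cancel. The term $n=l$ contributes

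$$\tfrac12a_l\delta_l\|\omega_l-\omega'_l\|^2+a_l(\omega_l-\omega_l')^T\sum_{i>l}\delta_i\omega_i\ \ge\ 8w_l-\sum_{i>l}a_i .$$

The terms $n>l$ contribute at least $-\sum_{i>l}a_i$. As $\sum_{i>l}a_i\le2a_{l+1}=w_l$, we obtain

$$\vartheta(\omega)^T\big(x(\omega)-x(\omega')\big)\ge6w_l.\tag{5}$$

Let $\mathcal X$ be the convex hull of all points $\pm x(\omega)$ and the centred ball of radius $1/2$. The map $x(\cdot)$ is continuous on a compact product space, so $\mathcal X$ is a symmetric convex body. By (5), $h(\omega)=\max_{x\in\mathcal X}\vartheta(\omega)^Tx$ is attained at $x(\omega)$. Put $\theta(\omega)=\vartheta(\omega)/h(\omega)$.

Fix every coordinate of $\omega$ except the $l$-th. We claim that the resulting parameters form a $(9\delta_l,w_l)$-family. Take two of them.

- Any $\omega''$ differs from at least one of the two at some level $i\le l$. By (5), the two depths of $x(\omega'')$ sum to at least $2w_i\ge2w_l$. All other generators of $\mathcal X$ have depth at least $1/4$. Depths are affine, so their sum is at least $2w_l$ on all of $\mathcal X$.
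- The two values of $\vartheta^Tx$ differ by at most $4\delta_l$ on $\mathcal X$, and hence so do the two values of $h$. The depths therefore differ by at most $8\delta_l/0.99\le9\delta_l$.

Draw the coordinates $\omega_l$ independently and uniformly, and set $\theta_*=\theta(\omega)$. Let $E_l$ be the event that the inequality in (4) holds. It has probability at least $1/2$ given all coordinates other than $\omega_l$. The reverse Fatou lemma gives $P(\limsup_lE_l\mid\omega_1,\dots,\omega_n)\ge1/2$ for every $n$. By Lévy's zero-one law, $P(\limsup_lE_l)=1$. $\square$

## 3 $\mu$ independent upper bound for Explore then Select

### 3.1 Problem assumptions

We use the following conventions.

- The agent knows $\mathcal X\in\mathcal C_q$, $s$, $\Delta$ and $T\ge2$. It does not know $\mu$. We write $L=\log T$.
- With $\mathcal B$ the Euclidean unit ball, $\mathcal B\subset\mathcal X\subset d\mathcal B$. This holds for the $\ell_p$ balls considered here. For other bodies, John's theorem provides affine coordinates in which it holds.
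- In these coordinates the argument of $\mu$ is an affine function bounded by $1$ on $\mathcal B$, so its gradient has norm at most $1$. The mean reward is therefore $F(e_*^Tx)$, with $e_*$ a unit vector and $F$ nondecreasing on $[z_-,z_+]=e_*^T\mathcal X\supset[-1,1]$.
- We have $|F|\le1$, and for every $z$ there is $\sigma\in[0,1]$ such that
$$|F(z')-F(z)-\sigma(z'-z)|\le|z'-z|^s\quad\text{for all }z'.\tag{6}$$
For $s=1$ take $\sigma=0$, and otherwise take $\sigma=\dot F(z)$. We use no other smoothness property.

The algorithm first estimates $e_*$. It then covers the arms that may still be optimal by cells, and selects adaptively among these cells. It plays interior arms, so the result concerns solid bodies, whereas [1] considers the surface of the ball.

### 3.2 Results

**Theorem 5.** *Let $qs\le2$, $0<\Delta\le1/10$ and $T\ge2$. For every $\mathcal X\in\mathcal C_q$ there is an algorithm with*

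$$\mathrm{Reg}(T)\le C\,\Phi\log^4T$$

*for all $\mu\in\mathcal M_s$ and all $\theta_*$ with range in $[\Delta,2\Delta]$.*

**Corollary 5.1.** *If $q,s\in[1,2]$, $qs\ge2$ and $\Delta$ is fixed, the minimax regret is $\mathcal O(\sqrt T\log^4T)$.*

**Corollary 5.2.** *Let $qs\le2$ and $\mathcal X\in\mathcal C_q$. One algorithm, knowing neither the link, the range nor the horizon, has $\mathrm{Reg}(T)=\mathcal O(T^\alpha\log^6T)$ for every fixed $\mu\in\mathcal M_s$ and $\theta_*$. The implied constant may depend on the problem. Hence the exponent in Theorem 4(b) cannot be raised.*

We need three lemmas. The first localizes the polytope approximation argument of Dudley and of Bronshtein and Ivanov [12].

**Lemma 6.** *Let $\hat e$ be a unit vector, $0<\delta\le1$ and $0<w\le\delta^q$. There are at most $C(\delta^q/w)^{(d-1)/2}$ nonempty compact cells $H_i\subset\mathcal X$ with the following property. For every unit vector $e$ with $\|e-\hat e\|\le\delta$, some cell contains a maximizer of $e^Tx$ over $\mathcal X$, and $e^Tx$ is within $w$ of its maximum throughout that cell.*

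*Proof.* Each such $e$ equals $(\hat e+v)/\|\hat e+v\|$ for some $v\perp\hat e$ with $\|v\|\le2\delta$. For each such $v$, choose a maximizer $x(v)$ of $(\hat e+v)^Tx$. Let $y(v)$ be the projection of $x(v)-x(0)$ onto $\hat e^\perp$.

We have $\|y(v)\|\le C\delta^{q-1}$. For $q=1$ this follows from boundedness. For $q>1$, the maximizer of $\theta^Tx$ has coordinates $\operatorname{sign}(\theta_i)|\theta_i|^{q-1}/\|\theta\|_q^{q-1}$, which are $(q-1)$-Hölder on $1\le\|\theta\|\le3$.

Thus $\Psi(v)=v/\delta+y(v)/\delta^{q-1}$ takes values in a ball of radius $C$ in $\hat e^\perp$. Partition its image into at most $C(\delta^q/w)^{(d-1)/2}$ parts of diameter at most $(w/\delta^q)^{1/2}$. Let $H_i$ be the closure of the set of points $x(v)$ with $\Psi(v)$ in part $i$.

If $\Psi(v)$ and $\Psi(v')$ lie in the same part, the optimality of $x(v')$ gives

$$(\hat e+v)^T(x(v)-x(v'))\le(v-v')^T(y(v)-y(v'))\le\frac{\delta^q}4\|\Psi(v)-\Psi(v')\|^2\le w.$$

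Divide by $\|\hat e+v\|\ge1$. $\square$

The next lemma uses the spherical gradient estimate of [13], with two evaluations. That averaged gradients reveal an index direction is classical, and is used for bandits in [6]. Convexity of $\mathcal X$ lets us find a ball on which this gradient is large.

**Lemma 7.** *Suppose that the range is at least $\Delta$, that $T\ge\Delta^{-(2+k)}$, and that $0<\delta\le1$. Using at most*

$$CL^4\big(\Delta^{-(2+k)}+(\Delta\delta)^{-2}\big)$$

*rounds, the agent can find a unit vector $\hat e$ such that $\|\hat e-e_*\|\le\delta$ with probability at least $1-C/T$.*

*Proof.* **The rise is not confined to the ends.** Put $w=(\Delta/16)^{1/s}$ and $D=F(z_+-w)-F(z_-+w)$. Applying (6) at $z_+-w$ in both directions gives

$$F(z_+)-F(z_+-w)\le F(z_+-w)-F(z_+-2w)+2w^s\le D+2w^s.$$

The same bound holds at the lower end. Therefore $\Delta\le3D+4w^s$, and $D\ge\Delta/4$.

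**A list of balls.** Apply Lemma 6 with radius $1$ and accuracy $w/2$ around each point of a fixed 1-net of the sphere, and pick one arm from each cell. This gives a set $N$ of at most $C\Delta^{-k}$ arms that contains a $(w/2)$-maximizer for every unit direction.

Let $\beta=1-1/(2d)$ and $J=\lceil2d\log(2d/w)\rceil\le CL$. For $a\in N$, define $o_{a,i}=(1-\beta^i)a$. By convexity, the balls

$$o_{a,i}+\beta^i\mathcal B,\qquad a\in N,\quad0\le i<J,$$

lie in $\mathcal X$. Moreover $o_{a,0}=0$, $\|o_{a,J}-a\|\le w/2$ and $\|o_{a,i+1}-o_{a,i}\|\le\beta^i/2$.

Take the two chains of centres leading to approximate maximizers for $e_*$ and $-e_*$. Both start at $0$, and the mean rewards at their ends differ by at least $D$. One of their $2J$ steps changes the mean by at least $\Delta/(8J)$. So some listed ball, with centre $o$ and radius $\rho$, satisfies

$$F(e_*^To+\rho/2)-F(e_*^To-\rho/2)\ge\Delta/(8J).\tag{7}$$

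**Estimation.** To probe a ball, draw $U$ uniformly from the unit sphere, play $o\pm\rho U$, and record $Z=(R^+-R^-)U$. By rotational symmetry about $e_*$, we have $\mathbb EZ=\lambda e_*$, where

$$\lambda=\mathbb E\big[\big(F(e_*^To+\rho\xi)-F(e_*^To-\rho\xi)\big)\xi\big],\qquad\xi=e_*^TU.$$

The integrand is nonnegative by monotonicity. For the ball in (7),

$$\lambda\ge\lambda_0:=P(|\xi|\ge1/2)\,\Delta/(16J)\ge c\Delta/L .$$

The coordinates of $Z-\mathbb EZ$ are $C$-subgaussian. An average of $n$ probes therefore has error at most $C\sqrt{L/n}$ with probability at least $1-T^{-3}$.

Probe every ball $\lceil CL/\lambda_0^2\rceil$ times, so that each error is at most $\lambda_0/4$. There are at most $CT^2$ balls, so this fails with probability at most $C/T$. On success, the ball whose average is longest has $\lambda\ge\lambda_0/2$.

Probe that ball afresh $\lceil CL/(\lambda_0\delta)^2\rceil$ times, so that the error is at most $\lambda_0\delta/4$ with probability at least $1-T^{-3}$. The normalized average is then within $2(\lambda_0\delta/4)/\lambda\le\delta$ of $e_*$. Adding up the probes gives the stated number of rounds. $\square$

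Running a misspecified linear bandit in each cell is the idea of Liu, Wang and Singh [14]. In our case only one cell is guaranteed to be nearly linear, so we compare cells by their observed rewards.

**Lemma 8.** *Let $H_1,\dots,H_K\subset\mathcal X$ be nonempty compact cells, with $K\le CT$. Suppose that one of them contains an optimal arm, and that on this cell the mean reward is within a known $\epsilon$ of an affine function with coefficients bounded by $d+1$. Then some algorithm has regret at most $CL(\sqrt{KT}+T\epsilon)$ over any number of rounds up to $T$.*

*Proof.* In each cell, run a separate copy of the optimistic linear algorithm with features $\phi(x)=(1,x)$. After $n$ of its own plays, a copy forms $V_n=I+\sum_{t\le n}\phi_t\phi_t^T$ and the ridge estimate $\hat\zeta_n=V_n^{-1}\sum_{t\le n}\phi_tR_t$. It next plays a maximizer over its cell of

$$\phi(x)^T\hat\zeta_n+(C\sqrt L+\epsilon\sqrt n)\,\|\phi(x)\|_{V_n^{-1}}.$$

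For the good cell we use two facts from [15, Theorem 1 and Lemma 11]. With probability at least $1-1/T$, for all $n$,

$$\Big\|\sum_{t\le n}\phi_t\eta_t\Big\|_{V_n^{-1}}^2\le\log\det V_n+2L,\qquad\sum_{t\le n}\min\{1,\|\phi_t\|^2_{V_{t-1}^{-1}}\}\le2\log\det V_n .$$

The features are bounded, so $\log\det V_n\le CL$ for $n\le T$. Approximation errors $|\epsilon_t|\le\epsilon$ satisfy $\|\sum_{t\le n}\phi_t\epsilon_t\|_{V_n^{-1}}\le\epsilon\sqrt n$. Hence $\hat\zeta_n$ is within $C\sqrt L+\epsilon\sqrt n$ of the affine coefficients in the $V_n$-norm. By optimism and Cauchy–Schwarz, the first $n$ plays in the good cell have total gap at most

$$2n\epsilon+2(C\sqrt L+\epsilon\sqrt n)\sqrt{CnL}\le CL(\sqrt n+n\epsilon).\tag{8}$$

In every round, advance the copy with the largest index $\bar R_i+AL/\sqrt{n_i}$. Here $n_i$ is its number of plays, $\bar R_i$ is its average reward, and unplayed copies have infinite index.

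We may assign each copy its own independent noise sequence. With probability at least $1-1/T$, the first $n$ noise terms of every copy sum to at most $C\sqrt{nL}$ in absolute value, for all $n\le T$. For a large enough constant $A$, (8) then keeps the index of the good copy above $F(z_+)-CL\epsilon$.

Every copy has at least this index when it is last selected. If it had $n\ge1$ earlier plays, their total gap is therefore at most $CL(\sqrt n+n\epsilon)$. Its last play costs at most $2$. Sum over the copies that were played, using $\sum_i\sqrt{n_i}\le\sqrt{KT}$. The failure events contribute at most $4$. $\square$

*Proof of Theorem 5.* If $T\Delta\le B+S$, every algorithm has regret at most $2T\Delta=2\Phi$.

Otherwise $T\ge\Delta^{-(2+k)}$ and $S\le T$. In this case

$$S^{2+k+j}=T^{1+k}\Delta^{-j}\ge\Delta^{-(2+k+j)},$$

so $\delta_*\le1$. Run the procedure of Lemma 7 with $\delta=\delta_*$, stopping early if the horizon is reached. Each round costs at most $2\Delta$, so this phase costs at most

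$$CL^4\big(\Delta^{-(1+k)}+\Delta^{-1}\delta_*^{-2}\big)=CL^4(B+S).$$

Its failure event adds at most $C$ to the expected regret.

Next apply Lemma 6 with $\hat e$, $\delta_*$ and $w_*$. By (2), we have $w_*\le\delta_*^q$ and the number of cells is $K\le CS^2/T\le CT$. If $\|\hat e-e_*\|\le\delta_*$, one cell contains an optimal arm and satisfies $e_*^Tx\ge z_+-w_*$ throughout. By (6), the mean reward on this cell is within $w_*^s=S/T$ of $F(z_+)+\sigma(e_*^Tx-z_+)$. Lemma 8 with $\epsilon=S/T$ bounds the remaining regret by $CLS$. $\square$

*Proof of Corollary 5.1.* The left side of (6) is also at most $|z'-z|$, because $F$ is nondecreasing and 1-Lipschitz and $\sigma\in[0,1]$. Thus (6) remains true with the exponent $2/q\in[1,s]$. For this exponent $\alpha=1/2$, and the proof of Theorem 5 applies. $\square$

*Proof of Corollary 5.2.* A problem with range zero has no regret. For the others, run the algorithm with $\Delta=1/(10L)$ for $T\ge3$. For all large $T$, the range is at least $\Delta$ and $T\Delta>B+S$. The upper bound on the range was then used only to price the exploration rounds. Pricing them at $2$ instead gives regret at most $CL^4(B+S)/\Delta=\mathcal O(T^\alpha L^6)$. Restarting on epochs of doubling length removes the need to know $T$. $\square$
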